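\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}
\numberwithin{equation}{section}

\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convergence proof for primal-dual metal artifact removal,\\ with a corrected step-size condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang et al.\ reduce metal artifacts in computed tomography with a nonconvex $L^1-\alpha L^2$ model and two primal-dual algorithms. Their main theorem asserts that the iterates converge to a critical point, under a condition that does not involve the dual step size $\beta$. In this generality the theorem is false: we give a counterexample on a $2\times2$ image. We prove the theorem under its original condition whenever $\eta\beta\ge1/2$, where $\eta$ is the penalty parameter. For every smaller $\beta$ we prove it with the constant $2/\eta$ in that condition replaced by $1/(\eta^2\beta)$, and we show that the order $1/\beta$ is necessary. The proof consists of one energy estimate, obtained by completing squares, and the classical {\L}ojasiewicz inequality. A trigonometric substitution removes the constraints, so neither limiting subdifferentials nor nonsmooth Kurdyka--{\L}ojasiewicz theory are needed. The same argument covers both algorithms.
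\end{abstract}

\section{Introduction}

Metal implants corrupt the projections measured in X-ray computed tomography and leave streaks in the reconstruction. To suppress them, Wang, Chen, Liu, Li, Zhao, Li and Chang \cite{W} combined a weighted data term, a box constraint and a nonconvex variant of total variation. They solved a penalized saddle-point form of this model by two versions of the primal-dual hybrid gradient method (PDHG) \cite{CP}, one preconditioned (Pre-PDHG) and one fully splitting (FS-PDHG). Their main theorem \cite[Theorem 4.1]{W} states that the whole Pre-PDHG sequence converges to a critical point if, in the notation of Section \ref{sec:model},
\begin{equation}\label{eq:old}
K\tau\alpha<2,\qquad \cM\succ\Big(\frac{2K^2}{\eta}+K\alpha\Big)\cI .
\end{equation}
Their argument combines a descent estimate, a subgradient bound and the Kurdyka--{\L}ojasiewicz (KL) property of semi-algebraic functions, and refers to the literature for the last step.

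The deduction of convergence from descent and a {\L}ojasiewicz inequality is well established \cite{AMA,AB}. For nonconvex, strongly concave minimax problems, Chen et al.\ \cite{CZXL} applied it to proximal gradient descent-ascent, and Cohen and Teboulle \cite{CT} gave a general version that allows a perturbed objective. For PDHG with primal extrapolation and a weakly convex term, Shumaylov et al.\ \cite{SBMS} proved convergence under conditions that include $\eta\beta>3$ in our notation. The closest analysis is that of Tapia-Riera, Castera and Papadakis \cite{TCP}, who treat dual extrapolation. Their energy is the Lagrangian plus a squared dual residual, and they estimate it by strong convexity and monotonicity. Our energy has the same form, and we use the same two inequalities. They then pass to the primal objective and conclude by the nonsmooth theory of \cite{CT}. These results do not apply directly here, because the nonconvex term of \cite{W} is not weakly convex and is handled by a third variable, updated at the extrapolated point.

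The theorem of \cite{W} cannot be proved as stated, since \eqref{eq:old} does not ensure convergence when the dual step $\beta$ is small. We give a short proof of a corrected statement. This paper contains three things.
\begin{itemize}
\item We prove that Pre-PDHG has finite length and converges to a critical point, from any starting point, if
\[
\cM\succ K^2\Big(\max\Big\{\frac2\eta,\frac1{\eta^2\beta}\Big\}+\frac{\tau\alpha^2}4\Big)\cI .
\]
For $\eta\beta\ge1/2$ this hypothesis is weaker than \eqref{eq:old}. One more term in the energy gives the corresponding result for FS-PDHG.
\item We remove the nonsmooth theory from the proof. The saddle function is a polynomial on a product of intervals and discs. Parametrizing these sets by sines and cosines makes all normal vectors disappear, for the minimizing and maximizing variables alike. The only result we quote is then the {\L}ojasiewicz inequality for analytic functions. Such substitutions are an old computational device \cite{Box}, and their effect on stationary points is studied in \cite{LKB}. Here they serve only in the analysis.
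\item We give counterexamples to both convergence theorems of \cite{W} as printed, and show that the lower bound on $\cM$ must grow like $1/\beta$ as $\beta\to0$.
\end{itemize}

Section \ref{sec:prelim} collects the tools, and Section \ref{sec:model} recalls the model and the algorithms. Convergence is proved in Section \ref{sec:conv}, with the proofs of its three lemmas in Appendices \ref{app:length}--\ref{app:split}. Section \ref{sec:counter} gives the counterexamples, which are independent of that proof, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Normal cones}
All spaces are finite-dimensional and Euclidean. The symbol $\nabla$ is reserved for the discrete image gradient. The gradient of a function $\ell$ is written $\ell'$, and its partial gradients are $\ell_u$, $\ell_q$, and so on. The normal cone of a closed convex set $C$ at $x\in C$ is
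\[
N_C(x):=\{\nu:\ \ip{\nu}{y-x}\le0\ \text{ for all }y\in C\}.
\]
The relation $\nu\in N_C(x)$ is preserved under limits, and the normal cone of a product is the product of the normal cones.

\subsection{The {\L}ojasiewicz inequality}
\begin{theorem}[{\L}ojasiewicz \cite{Loj}]\label{thm:loj}
Let $\varphi:\R^m\to\R$ be real analytic, with $\varphi(\xi_0)=0$. There are $\theta\in[\frac12,1)$ and $B>0$ such that $|\varphi|^\theta\le B\|\varphi'\|$ in a neighborhood of $\xi_0$.
\end{theorem}
Consequently, if $\{\xi^k\}$ is bounded and $\varphi(\xi^k)\to0$, then for some $\theta\in[\frac12,1)$ and $B>0$,
\begin{equation}\label{eq:loj}
|\varphi(\xi^k)|^\theta\le B\|\varphi'(\xi^k)\|\qquad\text{for all large }k.
\end{equation}
To see this, cover the compact set of cluster points by finitely many such neighborhoods and take the largest $\theta$ and $B$.

\section{The variational model and its algorithms}\label{sec:model}

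Everything in this section is from \cite{W}.

\subsection{The penalized model}
Let $X=\R^{n\times n}$. Let $\cP$ be the discrete Radon transform, $Y$ the measured data and $W$ the weight, and put $F(v):=\frac1{2\lambda}\|W\odot(v-Y)\|^2$, where $\odot$ is the entrywise product. Let $K>0$ bound the norm of $\nabla:X\to X\times X$. The model minimizes $F(\cP u)+\|\nabla u\|_1-\alpha\|\nabla u\|_{2,1}$ over $U:=[0,c]^{n\times n}$.

Let $Q$ and $S$ be the sets of fields in $X\times X$ whose value at each pixel lies in the closed unit disc and in $[-1,1]^2$, respectively. The penalized problem is
\[
\min_{u\in U,\,q\in Q}\ \max_{p\in S}\ \ell(u,q,p),\qquad
\ell(u,q,p):=F(\cP u)+\ip{\nabla u}{p+\alpha q}-\frac\eta2\|p\|^2 .
\]
All scalar parameters, here and in the algorithms, are positive. A point is \emph{critical} if
\begin{equation}\label{eq:crit}
-\ell_u\in N_U(u),\qquad -\ell_q\in N_Q(q),\qquad \ell_p\in N_S(p).
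\end{equation}

\subsection{The two primal-dual schemes}
Let $\cM$ be symmetric and positive definite, and write $\|u\|_\cM^2=\ip{\cM u}{u}$. With $\bar u^{k+1}:=2u^{k+1}-u^k$, Pre-PDHG is the iteration\footnote{As in the analysis of \cite{W}, the algorithms are defined by their subproblems (3.7) and (3.13) there. Two of the printed closed forms differ from these: the factor $1/\gamma$ in (3.9) stands outside the projection, and the projection onto $S$ is not taken coordinatewise. Neither matters for our counterexamples. The first only rescales $c$, and the second agrees with the true projection when one component vanishes.}
\begin{align}
u^{k+1}&=\argmin_{u\in U}\ \ell(u,q^k,p^k)+\tfrac12\|u-u^k\|_\cM^2,\label{eq:u}\\
q^{k+1}&=\Proj_Q\big(q^k-\tau\alpha\nabla\bar u^{k+1}\big),\qquad
p^{k+1}=\Proj_S\Big(\frac{p^k+\beta\nabla\bar u^{k+1}}{1+\eta\beta}\Big).\label{eq:qp}
\end{align}
The choice made in \cite{W} is $\cM=\gamma\cI-\lambda^{-1}\cP^T(W\odot W\odot\cP)$. For it, \eqref{eq:u} reads $u^{k+1}=\Proj_U(u^k-\gamma^{-1}\ell_u(u^k,q^k,p^k))$.

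FS-PDHG uses instead the polynomial
\[
\hat\ell(\Lambda,u,v,q,p):=F(v)+\ip{\Lambda}{v-\cP u}+\ip{\nabla u}{p+\alpha q}-\frac\eta2\|p\|^2 .
\]
It performs
\begin{equation}\label{eq:fs}
\begin{aligned}
\Lambda^{k+1}&=\Lambda^k+\rho(v^k-\cP u^k),\\
u^{k+1}&=\argmin_{u\in U}\ \hat\ell(\Lambda^{k+1},u,v^k,q^k,p^k)+\tfrac1{2\sigma_1}\|u-u^k\|^2,\\
v^{k+1}&=\argmin_{v}\ F(v)+\ip{\Lambda^{k+1}}{v}+\tfrac1{2\sigma_2}\|v-v^k\|^2,
\end{aligned}
\end{equation}
followed by \eqref{eq:qp}. A point is critical for $\hat\ell$ if $\hat\ell$ satisfies \eqref{eq:crit} and $\hat\ell_v=\hat\ell_\Lambda=0$ there.

The theorems of \cite{W} append $u^{k-1}$ (and $v^{k-1}$) to the iterates and refer to auxiliary functions $L_\lambda$ and $L_\sigma$. The critical points of these functions, as written out in \cite[Appendices A and E]{W}, are the points above with a copy of $u$ (and $v$) appended. The conclusions of those theorems are therefore equivalent to convergence to a critical point in our sense.

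\section{Convergence analysis}\label{sec:conv}

We begin with a criterion that serves for both algorithms.

\begin{lemma}\label{lem:length}
Let $C$ be a finite product of compact intervals, closed discs and lines, and let $\ell$ be any polynomial. Let $\{x^k\}_{k\ge0}$ be bounded, and put $\delta_k:=\|x^k-x^{k-1}\|$. Suppose that there are real numbers $\cE_k$ and constants $a,A>0$ such that, for all $k\ge1$, we have $x^k\in C$ and
\begin{itemize}
\item[\rm(i)] $\cE_k-\cE_{k+1}\ge a\,\delta_{k+1}^2$;
\item[\rm(ii)] $|\cE_k-\ell(x^k)|\le A\,\delta_k^2$;
\item[\rm(iii)] $\ell'(x^k)$ lies within distance $A(\delta_k+\delta_{k+1})$ of the linear span of $N_C(x^k)$.
\end{itemize}
Then the sequence has finite length, that is, $\sum_k\delta_k<\infty$.
\end{lemma}
Appendix \ref{app:length} contains the proof. The linear span in (iii) allows for the opposite signs in \eqref{eq:crit}.

Write $E_u^k:=u^k-u^{k-1}$, and likewise for the other variables. Put
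\[
r^k:=\nabla E_u^k-\frac1\beta E_p^k,\qquad
\mu:=\max\Big\{\frac2\eta,\frac1{\eta^2\beta}\Big\}+\frac{\tau\alpha^2}{4}.
\]

\subsection{Convergence of Pre-PDHG}
Let $x^k:=(u^k,q^k,p^k)$. For $k\ge1$, optimality in \eqref{eq:u} and \eqref{eq:qp} means that
\begin{equation}\label{eq:opt}
\begin{aligned}
\nu_u^k&:=-\ell_u(x^k)+\nabla^T(E_p^k+\alpha E_q^k)-\cM E_u^k&&\in N_U(u^k),\\
\nu_q^k&:=-\ell_q(x^k)-\alpha\nabla E_u^k-\tau^{-1}E_q^k&&\in N_Q(q^k),\\
\nu_p^k&:=\ell_p(x^k)+r^k&&\in N_S(p^k).
\end{aligned}
\end{equation}

\begin{condition}\label{cond:A}
$\cM\succ\mu K^2\cI$.
\end{condition}

\begin{lemma}\label{lem:descent}
Under Condition \ref{cond:A} there is $a>0$ such that the energy
\[
\cE_k:=\ell(x^k)+\frac1\eta\|r^k\|^2
\]
satisfies $\cE_k-\cE_{k+1}\ge a\|x^{k+1}-x^k\|^2$ for all $k\ge1$.
\end{lemma}
This is proved in Appendix \ref{app:descent}, and the main theorem follows.

\begin{theorem}\label{thm:main}
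Under Condition \ref{cond:A}, every Pre-PDHG sequence has finite length and converges to a critical point. In particular, this holds under \eqref{eq:old} whenever $\eta\beta\ge1/2$.
\end{theorem}
\begin{proof}
For $k\ge1$ the iterates lie in the compact set $C=U\times Q\times S$. We apply Lemma \ref{lem:length}. Hypothesis (i) is Lemma \ref{lem:descent}, and (ii) holds because $r^k$ is linear in $x^k-x^{k-1}$. By \eqref{eq:opt},
\[
\ell'(x^k)=(0,0,\nu_p^k)-(\nu_u^k,\nu_q^k,0)+O(\delta_k),
\]
which gives (iii). Hence $\{x^k\}$ has finite length and converges. Letting $k\to\infty$ in \eqref{eq:opt} gives \eqref{eq:crit}.

Finally, if $\eta\beta\ge1/2$ and $K\tau\alpha<2$, then $\mu K^2<2K^2/\eta+K\alpha/2$, so \eqref{eq:old} implies Condition \ref{cond:A}.
\end{proof}

\subsection{Convergence of FS-PDHG}
Now let $x^k:=(\Lambda^k,u^k,v^k,q^k,p^k)$. For $k\ge1$, the inclusions \eqref{eq:opt} hold with $\hat\ell$ in place of $\ell$ and $\cM=\sigma_1^{-1}\cI$. In addition,
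\begin{equation}\label{eq:opt2}
\hat\ell_v(x^k)=F'(v^k)+\Lambda^k=-\sigma_2^{-1}E_v^k,\qquad
\hat\ell_\Lambda(x^k)=\rho^{-1}E_\Lambda^{k+1}.
\end{equation}
Let $\omega:=\lambda^{-1}\max_{i,j}W_{i,j}^2$ be the Lipschitz constant of $F'$.

\begin{condition}\label{cond:B}
$\sigma_1^{-1}>\mu K^2$ and $\rho>8\sigma_2(\omega^2+\sigma_2^{-2})$.
\end{condition}

Condition 2 of \cite{W} consists of the same bound on $\rho$, the bound $K\tau\alpha<2$, and
\begin{equation}\label{eq:misprint}
\frac{K\sigma_1}{1-K\alpha}<\frac{\eta}{2K}.
\end{equation}
The last inequality appears to be a misprint for $\sigma_1^{-1}>2K^2/\eta+K\alpha$, which is what \cite[Appendix F]{W} uses. With this reading, their condition implies Condition \ref{cond:B} whenever $\eta\beta\ge1/2$.

\begin{lemma}\label{lem:split}
Under Condition \ref{cond:B} there is $a>0$ such that the energy
\[
\hat\cE_k:=\hat\ell(x^k)+\frac1\eta\|r^k\|^2+\frac1{2\sigma_2}\|E_v^k\|^2
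\]
satisfies $\hat\cE_k-\hat\cE_{k+1}\ge a\|x^{k+1}-x^k\|^2$ for all $k\ge1$.
\end{lemma}
See Appendix \ref{app:split} for the proof. As in \cite[Theorem 4.2]{W}, we assume that $\{v^k\}$ is bounded. We do not need the further hypothesis $\rho C_3>1$ made there, in which $C_3\ge2/\sigma_2$ is an explicit constant.

\begin{theorem}\label{thm:split}
Under Condition \ref{cond:B}, every FS-PDHG sequence with $\{v^k\}$ bounded has finite length and converges to a critical point.
\end{theorem}
\begin{proof}
By \eqref{eq:opt2}, $\{\Lambda^k\}$ is bounded too. Apply Lemma \ref{lem:length} to $\hat\ell$ and $\hat\cE_k$, with each coordinate of $v$ and $\Lambda$ ranging over a line. Lemma \ref{lem:split} gives (i), the form of $\hat\cE_k$ gives (ii), and \eqref{eq:opt} and \eqref{eq:opt2} give (iii). Then let $k\to\infty$ in \eqref{eq:opt} and \eqref{eq:opt2}.
\end{proof}

\section{Counterexamples}\label{sec:counter}

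\subsection{Impact of the dual step size}
The estimate for the $p$-step in \cite[Appendix B]{W} discards the quantity
\[
\frac1{2\beta}\big(\|E_p^k\|^2+\|E_p^{k+1}\|^2-\|p^{k+1}-p^{k-1}\|^2\big)=-\frac1\beta\ip{E_p^k}{E_p^{k+1}}
\]
as if it were nonnegative. It is negative when two successive dual steps point the same way. This is how $\beta$ drops out of \eqref{eq:old}, and the gap cannot be filled.

\begin{proposition}\label{prop:beta}
Let $n=2$, $K=\sqrt8$, $\eta=1$, $\alpha=9/10$, $\tau=5/9$ and $\beta=10^{-6}/m$, where $m\ge1$ is any integer. There is an instance of the model with $\cM\succ19m\,\cI$ for which the Pre-PDHG images $u^k$, started from $q^0=p^0=0$ and some $u^0\in U$, do not converge.
\end{proposition}
The construction is in Appendix \ref{app:beta}. Here $K\tau\alpha=\sqrt2$ and $2K^2/\eta+K\alpha<19$, so \eqref{eq:old} holds. The starting point is one that \cite{W} allows. Hence \cite[Theorem 4.1]{W} is false as stated.

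Moreover $19m>10^{-5}/\beta$. So for these $K,\eta,\alpha,\tau$, no lower bound on $\cM$ of order $o(1/\beta)$ ensures convergence on all instances. The same orbit occurs in FS-PDHG for $\sigma_1=1/\gamma$, $v^0=Y$, $\Lambda^0=0$ and any $\rho,\sigma_2$, with $v^k=Y$ and $\Lambda^k=0$ throughout. Thus Theorem \ref{thm:split} needs its dependence on $\beta$ as well.

\subsection{The printed condition for FS-PDHG}
Inequality \eqref{eq:misprint} places no restriction on $\sigma_1$ when $K\alpha>1$. It must be changed even when $\eta\beta\ge1/2$.

\begin{proposition}\label{prop:printed}
There is an instance with $\eta=\beta=1$, and a choice of $\Lambda^0$, such that FS-PDHG started from $u^0,v^0,q^0,p^0=0$ satisfies all the printed hypotheses of \cite[Theorem 4.2]{W}, while $u^k$ alternates between two distinct images.
\end{proposition}
Appendix \ref{app:printed} gives the instance. The value of $\Lambda^0$ is left free in \cite{W}.

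\section{Conclusions}\label{sec:concl}
Convergence of both algorithms follows from one completion of squares and the {\L}ojasiewicz inequality for analytic functions. The main theorem of \cite{W} holds under its own hypothesis when $\eta\beta\ge1/2$. It fails in general, and Condition \ref{cond:A} restores it for all $\beta>0$, with the right order in $\beta$ as $\beta\to0$. We do not claim that the threshold $1/2$ or the constants are optimal. The counterexamples concern the guarantee only and do not contradict the experiments reported in \cite{W}.

\begin{appendices}

\section{Proof of Lemma \ref{lem:length}}\label{app:length}
\begin{proof}
By (i) and (ii), $\{\cE_k\}$ is nonincreasing and bounded. Subtracting its limit from $\cE_k$ and from $\ell$, we may assume that $\cE_k\downarrow0$. Then $\delta_k\to0$ by (i), and $\ell(x^k)\to0$ by (ii).

The maps $t\mapsto\sin t$, $(t,s)\mapsto(\sin t\cos s,\sin t\sin s)$ and $t\mapsto t$ parametrize an interval, a disc and a line. Scaling and translating them, we obtain an analytic map $\pi$ from some $\R^m$ onto $C$, and we can write $x^k=\pi(\xi^k)$ with $\{\xi^k\}_{k\ge1}$ bounded. If $\nu\in N_C(x^k)$, then $\xi^k$ maximizes $\ip{\nu}{\pi(\cdot)}$ over $\R^m$, so $\pi'(\xi^k)^T\nu=0$. By linearity this holds on the span of $N_C(x^k)$. Hence, by (iii), the analytic function $\varphi:=\ell\circ\pi$ satisfies
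\[
\|\varphi'(\xi^k)\|=\|\pi'(\xi^k)^T\ell'(x^k)\|=O(\delta_k+\delta_{k+1}).
\]
By (ii), \eqref{eq:loj} and $1\le2\theta<2$, there are $B_1$ and $k_0$ such that
\[
\cE_k^\theta\le|\varphi(\xi^k)|^\theta+A^\theta\delta_k^{2\theta}\le B_1(\delta_k+\delta_{k+1})\qquad(k\ge k_0).
\]

We finish with the usual telescoping argument \cite{AMA,AB}. If some $\cE_k$ vanishes, the sequence is eventually constant by (i). Otherwise put $a_1:=(1-\theta)a/(4B_1)$. Concavity of $t\mapsto t^{1-\theta}$ and (i) give, for $k\ge k_0$,
\[
\cE_k^{1-\theta}-\cE_{k+1}^{1-\theta}
\ge(1-\theta)\frac{\cE_k-\cE_{k+1}}{\cE_k^\theta}
\ge a_1\frac{4\delta_{k+1}^2}{\delta_k+\delta_{k+1}}
\ge a_1(3\delta_{k+1}-\delta_k).
\]
The last step is $(\delta_k-\delta_{k+1})^2\ge0$. Summing over $k$ bounds every partial sum of $2\sum_{k>k_0}\delta_k$ by $\delta_{k_0}+\cE_{k_0}^{1-\theta}/a_1$.
\end{proof}

\section{Proof of Lemma \ref{lem:descent}}\label{app:descent}
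\begin{proof}
Fix $k\ge1$ and omit the superscript $k+1$ on the increments. Put
\[
d:=\nabla E_u,\qquad e:=\eta E_p,\qquad r:=r^k,\qquad b:=\frac1{\eta\beta},\qquad h:=\max\{0,b-2\},
\]
so that $r^{k+1}=d-be$. We pass from $x^k$ to $x^{k+1}$ one variable at a time, using \eqref{eq:opt}.

Since $\ell$ is convex in $u$ and $\ip{\nu_u^{k+1}}{E_u}\ge0$, updating $u$ changes $\ell$ by at most
\begin{equation}\label{eq:du}
\ip{\ell_u(u^{k+1},q^k,p^k)}{E_u}=-\ip{\nu_u^{k+1}+\cM E_u}{E_u}\le-\|E_u\|_\cM^2 .
\end{equation}
Since $\ip{\nu_q^{k+1}}{E_q}\ge0$, updating $q$ changes it by
\begin{equation}\label{eq:dq}
\alpha\ip{\nabla u^{k+1}}{E_q}\le-\alpha\ip{d}{E_q}-\frac1\tau\|E_q\|^2
=\frac{\tau\alpha^2}4\|d\|^2-\frac1\tau\Big\|E_q+\frac{\tau\alpha}2d\Big\|^2 .
\end{equation}
Updating $p$ changes it by $\ip{\nabla u^{k+1}-\eta p^k}{E_p}-\frac\eta2\|E_p\|^2$. Here $\nabla u^{k+1}-\eta p^k=\nu_p^k+d-r$ and $\ip{\nu_p^k}{E_p}\le0$. So this change, plus the change in $\eta^{-1}\|r^k\|^2$, is at most $T/\eta$, where
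\[
T:=\ip{d-r}{e}-\tfrac12\|e\|^2+\|d-be\|^2-\|r\|^2 .
\]
The definition of the normal cone also gives
\[
R:=\ip{\nu_p^{k+1}-\nu_p^k}{e}=\ip{2d-r-(1+b)e}{e}\ge0 .
\]
Expand $T+(b+h)R$ and complete the squares:
\begin{align*}
T+(b+h)R
&=\|d\|^2+(1+2h)\ip de-\|r\|^2-(1+b+h)\ip re-\big(\tfrac12+b+h+bh\big)\|e\|^2\\
&=(2+h)\|d\|^2-\big\|d-\tfrac12e\big\|^2-h\|d-e\|^2\\
&\qquad-\big\|r+\tfrac12(1+b+h)e\big\|^2-\tfrac14(b-h)(2-b+h)\|e\|^2 .
\end{align*}
Since $0<b-h\le2$ and $2+h=\max\{2,b\}$, we obtain
\begin{equation}\label{eq:dp}
T\le\max\{2,b\}\|d\|^2-\big\|d-\tfrac12e\big\|^2 .
\end{equation}
Together, \eqref{eq:du}--\eqref{eq:dp} give
\begin{equation}\label{eq:sum}
\cE_k-\cE_{k+1}\ge\big(\|E_u\|_\cM^2-\mu\|\nabla E_u\|^2\big)
+\frac1\tau\Big\|E_q+\frac{\tau\alpha}2\nabla E_u\Big\|^2
+\frac1\eta\Big\|\frac\eta2E_p-\nabla E_u\Big\|^2 .
\end{equation}
By Condition \ref{cond:A}, the first term is positive unless $E_u=0$. In that case the other two vanish only if $E_q=E_p=0$. The right-hand side is thus a fixed positive definite quadratic form in $x^{k+1}-x^k$.
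\end{proof}

\section{Proof of Lemma \ref{lem:split}}\label{app:split}
\begin{proof}
Update the variables in the order $\Lambda,u,v,q,p$. The estimates \eqref{eq:du}--\eqref{eq:dp} hold for $\hat\ell$ with $\cM=\sigma_1^{-1}\cI$. So the updates of $u,q,p$ and $r^k$ lower the energy by at least the positive definite form in \eqref{eq:sum}.

By \eqref{eq:opt2} and the convexity of $F$, updating $\Lambda$ changes $\hat\ell$ by $\rho^{-1}\|E_\Lambda^{k+1}\|^2$, and updating $v$ changes it by at most $-\sigma_2^{-1}\|E_v^{k+1}\|^2$. Put $V:=\|E_v^{k+1}\|^2+\|E_v^k\|^2$. Including the last term of $\hat\cE_k$, the remaining change in energy is at most
\[
\rho^{-1}\|E_\Lambda^{k+1}\|^2-\frac V{2\sigma_2}.
\]
As in \cite{W}, we subtract two instances of \eqref{eq:opt2} to get $\|E_\Lambda^{k+1}\|\le(\omega+\sigma_2^{-1})\|E_v^{k+1}\|+\sigma_2^{-1}\|E_v^k\|$. By the Cauchy--Schwarz inequality and Condition \ref{cond:B},
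\[
\|E_\Lambda^{k+1}\|^2\le3(\omega^2+\sigma_2^{-2})V\le\frac{3\rho}{8\sigma_2}V .
\]
The remaining change is therefore at most $-V/(8\sigma_2)$, and $V$ is at least a fixed positive multiple of $\|E_v^{k+1}\|^2+\|E_\Lambda^{k+1}\|^2$.
\end{proof}

\section{Proof of Proposition \ref{prop:beta}}\label{app:beta}
\begin{proof}
Let $\nabla$ consist of forward differences, set to zero where they would leave the image. Then $\|\nabla\|\le\sqrt8$. Let $\cP u=(u_{1,1}+u_{2,1},\,u_{1,2}+u_{2,2})$ be one view with two rays, and take
\[
c=2/\beta,\qquad Y=(c,c),\qquad W=Y^{-1/2},\qquad\lambda=1,\qquad\gamma=20m .
\]
This $W$ is the weight of \cite{W} when no ray is masked, and $\cM=\gamma\cI-c^{-1}\cP^T\cP\succeq(20m-\beta)\cI$.

\emph{Reduction to three scalars.} Suppose that $u^k$ equals $(c-z_k)/2$ on the first row and $(c+z_k)/2$ on the second. Suppose also that $q^k=(-s_k,0)$ and $p^k=(y_k,0)$ on the first row, and that both vanish on the second. Then $\cP u^k=Y$, and the next iterate has the same form. Writing $[\,\cdot\,]_a$ for the projection onto $[-a,a]$ and $\bar z_{k+1}=2z_{k+1}-z_k$, we have
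\[
z_{k+1}=\Big[z_k+\frac{0.9s_k-y_k}{10m}\Big]_c,\qquad
s_{k+1}=\Big[s_k+\frac{\bar z_{k+1}}2\Big]_1,\qquad
y_{k+1}=\Big[\frac{y_k+\beta\bar z_{k+1}}{1+\beta}\Big]_1 .
\]
This map is odd, and $|z_{k+1}-z_k|\le1/(5m)$. Start from $z_0=c$ and $s_0=y_0=0$, so that $y_1=1$.

Whenever $y_k=1$ we have $\bar z_k\ge1$, hence $z_k\ge4/5$ and $z_{k+1}\le z_k-1/(100m)$. The case $y_k=-1$ is symmetric. It therefore suffices to show that $|y_k|=1$ infinitely often.

\emph{The oscillation persists.} Suppose that there is a last such index. Renumber it as $0$, and assume by symmetry that $y_0=1$. Then $y_1<1$ forces $\bar z_1<1$, so $4/5\le z_0\le7/5$. With $t:=k/m$ we get $|z_k|\le(7+t)/5$, so the projection of $z$ is inactive for $t\le23000$. That of $y$ is inactive for all $k\ge1$. Hence $y_k-y_{k-1}=\beta(\bar z_k-y_k)$, and
\begin{equation}\label{eq:y}
|y_k-y_{k-1}-\beta z_k|\le1.2\,\beta .
\end{equation}
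Summation gives $y_k\ge1-10^{-6}(3t+t^2/10)$. We follow the orbit through three intervals.
\begin{itemize}
\item For $t\le400$ we have $y_k\ge0.98$, so $z$ falls by at least $0.008/m$ per step. Thus $\bar z_k\le z_k\le-1$ for $300\le t\le400$, and $s_{400m}=-1$.
\item For $400\le t\le3000$ we have $y_k\ge0$. By induction, $s_k=-1$ and $z$ falls by at least $0.09/m$ per step. Thus $z_{3000m}\le-234$.
\item While $s_k=-1$, $z$ rises by at most $0.01/m$ per step. For $3000\le t\le23000$, induction therefore gives $z_k\le-234+(t-3000)/100\le-34$ and $s_k=-1$.
\end{itemize}
The mean of $z_k$ over $3000m<k\le23000m$ is thus at most $-133$. By \eqref{eq:y},
\[
y_{23000m}\le1+20000m\beta\,(-133+1.2)=-1.636<-1,
\]
a contradiction.
\end{proof}

\section{Proof of Proposition \ref{prop:printed}}\label{app:printed}
\begin{proof}
Keep $n,\nabla,K,\alpha,\tau$ from Appendix \ref{app:beta}. Take the single ray $\cP u=u_{2,1}+u_{2,2}$ and
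\[
c=4,\quad Y=100,\quad W=\tfrac1{10},\quad\lambda=\tfrac1{100},\quad\eta=\beta=\sigma_2=1,\quad\sigma_1=40,\quad\rho=20 .
\]
Then $K\tau\alpha<2$, and \eqref{eq:misprint} holds because $K\alpha>1$. Since $\omega=1$, the bound on $\rho$ reads $\rho>16$, and $\rho C_3\ge40$.

Let $\zeta\in(-1,0)$ solve $2\zeta^2+17\zeta+1=0$. Define
\[
v^k=8(1-\zeta^k)\quad(k\ge0),\qquad\Lambda^k=100-2v^k+v^{k-1}\quad(k\ge1),\qquad\Lambda^0=\Lambda^1 .
\]
These bounded sequences satisfy the $v$-step of \eqref{eq:fs}. They satisfy the $\Lambda$-step provided that $\cP u^0=0$ and $\cP u^k=8$ for $k\ge1$. This holds by induction, because $\Lambda^k\ge68$ forces the second row of $u^k$ to equal $4$ for $k\ge1$.

Define $s_k$ and $y_k$ as in Appendix \ref{app:beta}. At each step the first row of $u^k$ moves by $40(y_k-0.9s_k)$ and is projected onto $[0,4]$. Direct substitution shows that for odd $k$ this row is $0$ and $s_k=y_k=1$, while for even $k\ge2$ it is $4$ and $s_k=y_k=-1$.
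\end{proof}

\end{appendices}

\end{document}
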